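# The Number of Outliers That Nonlinear Regression Can Tolerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider nonlinear regression with an arbitrary design, a regression function of finite Vapnik–Chervonenkis type dimension, and i.i.d. errors with a bounded, symmetric, unimodal density. An adversary replaces $k$ observations, regressors included. For two parameter values, let $W_k$ be the sum of squared total variation distances between the response distributions, after a total of $2k$ has been shaved off the largest distances. I construct an estimator that knows neither $k$ nor the error density and obeys a finite-sample error bound in terms of $W_k$. For bounded regression functions and regular error densities, a lower bound holds with the same $k$. If the model is also real analytic on a compact set, uniformly consistent estimation with $k_n$ outliers is possible if $W_{(1+\eta)k_n}$ diverges uniformly over separated parameters for some $\eta>0$, and only if $W_{k_n}$ does. Not knowing $k$ costs a term $\log\log k$, which is unavoidable for some designs. With i.i.d. regressors the estimator has the largest possible uniform breakdown point. On clean normal data it equals nonlinear least squares with high probability. Nonlinear least trimmed squares can break down at a contamination level that is smaller by an arbitrarily large factor. No efficient algorithm is claimed.

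## 1 Introduction

Least trimmed squares, due to Rousseeuw (1984), fits a regression model to the part of the sample that agrees with it best. Čížek (2001) developed its asymptotic theory for the nonlinear model

$$y_i=h(x_i,\beta^0)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with Box–Cox, exponential and threshold regression in mind. He took the robustness of the resulting estimator (NLTS) to be that of its linear predecessor. In linear regression, robustness has a benchmark: equivariance limits the number of outliers that an estimator can withstand, and least trimmed squares attains the limit (see Müller (1995) for general designs).

This benchmark does not carry over to (1). Stromberg and Ruppert (1992) and Sakata and White (1995) studied the breakdown of particular nonlinear estimators. Davies and Gather (2005) argued that the usual upper bounds rest on a group structure, which nonlinear models lack. This leaves the question of how many outliers a given model and design can tolerate, and whether NLTS comes close.

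Two examples show why counting observations is not enough. In the model $e^{-\beta x}$ with $\beta,x\ge0$, even a very remote parameter changes each response by a bounded amount, so each observation carries only a fraction of a vote. In the model $y_i=\beta i^{-1/2}+\varepsilon_i$, the information grows like $\log n$, and one might expect $\log n$ outliers to destroy it. In fact, with normal errors, $k_n$ outliers can be tolerated exactly when $k_n=o(\sqrt n)$.

The aim of this paper is to answer the question for arbitrary designs. Given two parameter values, let $t_i$ be the total variation distance between the two distributions of $y_i$, and put

$$W_k=\min\Big\{\sum_{i=1}^n(t_i-s_i)^2:\ s_i\ge0,\ \sum_{i=1}^n s_i\le2k\Big\}.\tag{2}$$

Divergence of $W_0$ is the condition that Wu (1981) showed to be necessary for consistency on clean data. All results below assume i.i.d. errors with a bounded, symmetric, unimodal density, and a dimension condition on $h$ that covers the three types of regression function named above.

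- **Error bound.** One estimator satisfies a finite-sample bound in terms of $W_k$, for all $k$ at once (Theorem 1). For bounded $h$ and regular errors, a two-point lower bound holds with the same $k$ (Theorem 2).
- **Consistency.** For bounded analytic models and regular errors, divergence of $W_{k_n}$ characterizes uniform consistency, up to a factor $1+\eta$ in $k_n$ (Theorem 3). The term $\log\log k$ paid for not knowing $k$ cannot be removed (Theorem 4).
- **Breakdown.** With i.i.d. regressors, the estimator attains the largest possible uniform breakdown point (Theorem 5). NLTS can break down much earlier than it does (Proposition 2).
- **Efficiency.** On clean normal data the estimator equals nonlinear least squares with high probability (Theorem 6).

The closest earlier results are those of Baraud, Birgé and Sart (2017) and Baraud (2021), which apply well beyond regression. For (1) with a specified regular error density, they give bounds of the form $\sum t_i^2\lesssim k+v\log n$ and $\sum t_i\lesssim k+\sqrt{vn}$, where $v$ is a dimension. A bound on $W_k$ implies both, up to logarithmic factors. It is strictly stronger: in the second example, neither earlier bound gives consistency when $k_n=n^{1/4}$.

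For identically distributed data, the role of the total variation modulus goes back to Donoho and Liu (1988) and He and Simpson (1993); see also Chen, Gao and Ren (2016). In linear regression, Maronna and Yohai (1993) and Gao (2020) obtained near-optimal bias under conditions on the regressors. Rieder (1989) solved a finite-sample minimax problem with one parameter, and Gervini and Yohai (2002) combined high breakdown with full efficiency.

The construction borrows four ideas. Estimation by pairwise tests follows Le Cam and Birgé (see Birgé (2006)). The votes are those of the Scheffé test (Devroye and Lugosi (2001)). Their weights are clipped, as in Huber (1965), and the clipping level is chosen in the manner of Lepskii (1990). The distance in (2) is related to the $\ell_1$–$\ell_2$ interpolation functional used by Montgomery-Smith (1990). What is new is that $W_k$ is the right measure for every design, and that it is attained without losing a constant factor in $k$ or knowing the error density.

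Section 2 defines the estimators. Section 3 gives the assumptions and the theorems. The auxiliary results are proved in Appendix A.

## 2 Definition of the weighted vote estimator

### 2.1 Nonlinear least trimmed squares and contamination

Let $B$ be the parameter space and $r_i(\beta)=y_i-h(x_i,\beta)$. For $\lambda\in[1/2,1)$, NLTS minimizes the sum $S(\beta)$ of the $[\lambda n]$ smallest squared residuals. For every $c\ge0$,

$$S(\beta)\ge\sum_{i=1}^n\min\{r_i^2(\beta),c^2\}-(n-[\lambda n])c^2,\tag{3}$$

with equality when $c$ is the $[\lambda n]$th smallest absolute residual. A small change of size $g$ in a fitted value therefore costs about $g^2$ on average, while an outlier can contribute a constant. The estimator below gives such an observation a weight of order $|g|$ when that is needed.

Fix a *loss* $d$, meaning a symmetric nonnegative function on $B\times B$. Let $Z=(x_i,y_i)_{i\le n}$ be the clean sample from (1). The error of an estimator $\hat\beta$ under $k$ outliers is

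$$\mathrm{Err}_k=\sup_{Z'}d\big(\hat\beta(Z'),\beta^0\big),$$

where $Z'$ ranges over all samples that differ from $Z$ in at most $k$ observations. The adversary thus sees the data and may change both regressors and responses.

### 2.2 The weighted vote estimator

For $\beta,\gamma\in B$ and $\tau>0$, compute from the available sample

$$g_i=h(x_i,\gamma)-h(x_i,\beta),\qquad w_i=\min\{1,|g_i|/\tau\},$$

$$V_\tau(\gamma,\beta)=\sum_{i=1}^n w_i\operatorname{sgn}\big(|r_i(\beta)|-|r_i(\gamma)|\big),\qquad N_\tau=\sum_{i=1}^n w_i^2 .$$

Each observation votes for the parameter that fits it better. Small $\tau$ gives a nearly unweighted vote, which resists outliers best. Large $\tau$ resists noise better.

Choose a confidence parameter $a\ge2$ and an integer $m\ge0$. The default is $m=0$; positive $m$ is used only in Theorem 3. With $\ell(s)=\log\log(16+s)$, define

$$A=5000a+\frac{m^2}{10^4a},\qquad b(N)=24\sqrt{(N+A)\{a+\ell(N/A)\}} .$$

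Say that $\gamma$ *beats* $\beta$ if there is $\tau>0$ such that

$$V_\tau(\gamma,\beta)>b(N_\tau)\quad\text{and}\quad V_{\tau'}(\gamma,\beta)\ge-b(N_{\tau'})\ \text{ for all }\tau'\le\tau.\tag{4}$$

So $\gamma$ must win one vote clearly and must not clearly lose any more robust one. Since $V_\tau(\beta,\gamma)=-V_\tau(\gamma,\beta)$, two parameters cannot beat each other. Put

$$\operatorname{rad}(\beta)=\sup\{d(\gamma,\beta):\gamma\text{ beats }\beta\},\qquad\sup\emptyset=0 .$$

Let $\tilde\beta$ be any pilot estimator, such as least squares or NLTS. The *weighted vote estimator* $\hat\beta^{(WV)}$ equals $\tilde\beta$ if $\operatorname{rad}(\tilde\beta)=0$. Otherwise it is any point with radius at most $\inf_B\operatorname{rad}+\zeta$. The tolerance $\zeta$ is positive, or zero if the infimum is always attained.

## 3 Robustness, consistency and efficiency

### 3.1 Notation

Let $f$ be the error density, assumed symmetric and unimodal, and put

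$$T(s)=P(|\varepsilon_1|\le|s|/2),\qquad t_i=t_i(\gamma,\beta)=T(g_i).$$

The density $f$ and its shift by $s$ cross at $s/2$, so $T(s)$ is their total variation distance. On $[0,\infty)$ the function $T$ is concave, with derivative $f(s/2)$ almost everywhere. On clean data,

$$\mu_\tau:=\mathsf E\,V_\tau(\beta^0,\gamma)=\sum_i w_i\,t_i(\gamma,\beta^0).\tag{5}$$

For real $k\ge0$, define $W_k(\gamma,\beta)$ by (2), always using the clean design. It is zero if $\sum t_i\le2k$. Otherwise, by the usual formula for projection onto an $\ell_1$ ball,

$$W_k=\sum_i\min(t_i,\theta)^2,\qquad\text{where }\theta\in(0,1]\text{ solves }\sum_i(t_i-\theta)_+=2k.\tag{6}$$

The associated modulus is

$$\omega_k(\beta,u)=\sup\{d(\gamma,\beta):W_k(\gamma,\beta)\le u\}.$$

The design is nonrandom except in Section 3.5. The sets and the function $h$ are Borel, and probabilities are outer probabilities where necessary. The letters $C,C_0,C_1$ denote absolute constants.

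### 3.2 Assumptions

**Assumptions D.**

**D1** The errors are i.i.d. with a bounded density $f$ that is symmetric about zero and nonincreasing on $[0,\infty)$.

**D2** The density is positive, and $\int f(e)\log\{f(e)/f(e-s)\}\,de\le Js^2$ for some $J$ and all $s$.

Let $\bar\tau$ be the interquartile range, so that $T(\bar\tau)=1/2$. Put $\kappa=2f(0)\bar\tau\ge1$.

***Remark 1.*** No moments are required, and D2 is used only for lower bounds. The normal, Laplace, logistic and Student distributions satisfy both assumptions. The constant $\kappa$ is scale free. It is about 1.08 for normal errors and 1.27 for Cauchy errors.

**Assumption H.** The functions $c_1h(\cdot,\beta)+c_2h(\cdot,\gamma)$, with $c_1,c_2\in\mathbb R$ and $\beta,\gamma\in B$, have pseudo-dimension at most $v$, where $1\le v<\infty$. That is, their subgraphs have Vapnik–Chervonenkis (VC) dimension at most $v$.

***Remark 2.*** Assumption H holds whenever $h$ is given by a finite formula built from arithmetic, exponentials, logarithms, analytic functions restricted to compact boxes, and case distinctions by inequalities. Such functions are definable in an o-minimal structure (van den Dries, Macintyre and Marker (1994)), and definable families are VC classes (Laskowski (1992)). Box–Cox transformations of regressors, exponential regression and threshold regression are included. Compactness and identifiability are not needed.

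The design enters the noise level through one number. The *total leverage* $\Lambda$ is the smallest number, not less than one, such that

$$\sum_{i=1}^n\sup\{w_i^2:N_\tau\le u\}\le\Lambda u\qquad\text{for all }u>0 .$$

The suprema run over $\beta,\gamma,\tau$ and use the clean design. Always $\Lambda\le n$. Related quantities are the total sensitivity of Langberg and Schulman (2010) and the envelopes of Gassiat and van Handel (2014).

Say that $h$ is of *analytic type* if

$$h(x,\beta)=\sum_{l=1}^L\varphi_l(x)\,\psi_l(\beta)\,H_l\big(\xi(x),z(\beta)\big).$$

Here $\varphi_l,\psi_l$ are arbitrary real functions, $\xi$ and $z$ take values in compact Euclidean sets, and each $H_l$ is real analytic near the product of these sets. This covers all models analytic near a compact set of $(x,\beta)$ and all linear models. Assumption H then holds by Remark 2, applied to the transformed variables.

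**Proposition 1.** *If $h$ is of analytic type, then $\Lambda$ is bounded by a constant depending only on $h$, for all $n$ and all designs. In a linear model with $p$ parameters, $\Lambda\le4(p+1)^4$.*

*Proof:* See Appendix A.2. □

### 3.3 The finite-sample bound

Throughout, the confidence parameter satisfies

$$a\ge C_0\,v\log(e\Lambda),\tag{7}$$

where $C_0\ge2$. For example, $a=C_0v\log(en)$ is always admissible. Put

$$u_k=C_1\kappa^2\Big\{a+\ell\Big(\frac{k}{m+1}\Big)\Big\}.$$

**Theorem 1.** *There are absolute constants $C_0,C_1$ such that the following holds under D1, H and (7). For every design, loss and $\beta^0$, with probability at least $1-e^{-a}$, the weighted vote estimator satisfies*

$$\mathrm{Err}_k\le\omega_{k+m}(\beta^0,u_k)+\zeta\qquad\text{simultaneously for all }k\ge0.$$

#### 3.3.1 Auxiliary lemmas

The three lemmas control the outliers, the noise and the signal.

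**Lemma 1.** *Replacing one observation changes each of $V_\tau+b(N_\tau)$ and $V_\tau-b(N_\tau)$ by at most 2.*

**Lemma 2.** *Under D1, H and (7), there is an event $\mathcal E$ of probability at least $1-e^{-a}$ on which the clean sample satisfies*

$$|V_\tau(\gamma,\beta)-\mathsf E\,V_\tau(\gamma,\beta)|\le\tfrac12b(N_\tau)\qquad\text{for all }\beta,\gamma,\tau.$$

**Lemma 3.** *Under D1, if $W_{k+m}(\gamma,\beta^0)>u_k$, then $\mu_\tau>2k+\frac32b(N_\tau)$ for some $\tau>0$.*

*Proofs:* See Appendix A.1. □

#### 3.3.2 Proof of the bound

Work on $\mathcal E$, and fix $k$ and a sample $Z'$ with at most $k$ replaced observations. Let $\gamma$ satisfy $W_{k+m}(\gamma,\beta^0)>u_k$, and take $\tau$ from Lemma 3. On the clean sample,

$$V_\tau(\beta^0,\gamma)-b(N_\tau)\ge\mu_\tau-\tfrac32b(N_\tau)>2k.$$

The weights increase as $\tau$ decreases. So for all $\tau'\le\tau$, by (5),

$$V_{\tau'}(\beta^0,\gamma)+b(N_{\tau'})\ge\mu_{\tau'}\ge\mu_\tau>2k.$$

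By Lemma 1, the left sides of both displays remain positive on $Z'$. Hence $\beta^0$ beats $\gamma$ on $Z'$.

Write $\omega=\omega_{k+m}(\beta^0,u_k)$. Since two parameters cannot beat each other, every $\gamma$ that beats $\beta^0$ has $W_{k+m}(\gamma,\beta^0)\le u_k$. Thus $\operatorname{rad}(\beta^0)\le\omega$.

Now let $\hat\beta=\hat\beta^{(WV)}(Z')$. If $W_{k+m}(\hat\beta,\beta^0)\le u_k$, then $d(\hat\beta,\beta^0)\le\omega$. Otherwise $\beta^0$ beats $\hat\beta$, and

$$d(\hat\beta,\beta^0)\le\operatorname{rad}(\hat\beta)\le\operatorname{rad}(\beta^0)+\zeta\le\omega+\zeta.\qquad\square$$

***Remark 3.*** Two variants serve all losses at once. Let $m=0$.

(i) Suppose that $f$ and the clean design are known. Use the integer-valued loss $d(\gamma,\beta)=\min\{j\ge0:W_j(\gamma,\beta)\le u_j\}$ and $\zeta=0$. Theorem 1 gives $W_k(\hat\beta,\beta^0)\le u_k$. By (2), this implies both $\sum t_i^2\le4k+2u_k$ and $\sum t_i\le2k+\sqrt{nu_k}$.

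(ii) Without that knowledge, minimize the integer $\lceil\sup_{\gamma,\tau}\{V_\tau(\gamma,\beta)-b(N_\tau)\}_+\rceil$ over $\beta$. On $\mathcal E$ it is at most $2k$ at $\beta^0$, by Lemma 1. By Lemmas 1 and 3, it exceeds $2k$ wherever $W_{2k}(\beta,\beta^0)>u_{2k}$. The minimizer therefore satisfies $W_{2k}\le u_{2k}$.

### 3.4 Lower bound and consistency

From now on $d$ is a metric. The lower bounds also apply to estimators with values in a metric space containing $B$. Their proofs alter only the responses.

**Theorem 2.** *Let D1 and D2 hold, let $G\ge\bar\tau$, and suppose $W_k(\gamma,\beta)\le u$ for an integer $k$. Put $k'=k$ if $\max_i|g_i|\le G$, and $k'=\lceil k+u+\sqrt{ku}\,\rceil$ otherwise. Then every estimator satisfies*

$$\max_{\beta^0\in\{\beta,\gamma\}}P_{\beta^0}\Big(\mathrm{Err}_{k'}\ge\tfrac12d(\gamma,\beta)\Big)\ge\frac1{16}\exp\Big\{-\frac{4Ju}{f(G/2)^2}\Big\}.$$

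*Proof:* Let $s_i\in[0,t_i]$ attain the minimum in (2). Put $I=\{i:|g_i|>G\}$ and $y=\sum_{i\in I}(t_i-s_i)$. Since $t_i\ge1/2$ on $I$, we have $|I|\le4k+2y$. By the Cauchy–Schwarz inequality, $y^2\le(4k+2y)u$. Hence $y\le2u+2\sqrt{ku}$, and $y=0$ if $I$ is empty.

For $i\in I$ let $g_i'=g_i$. For $i\notin I$ choose $g_i'$ between $0$ and $g_i$ with $T(g_i')=s_i$. Then $\sum T(g_i')\le2k+y\le2k'$. Since $T$ has slope at least $f(G/2)$ on $[0,G]$,

$$\sum_i(g_i-g_i')^2\le u/f(G/2)^2 .$$

Let $P'$ be the law of responses centered at $h(x_i,\beta)+g_i'$. By D2, its Kullback–Leibler divergence from $P_\gamma$ is at most $K=Ju/f(G/2)^2$.

Couple $P_\beta$ and $P'$ maximally and independently in each coordinate. The number of disagreements is a sum of independent Bernoulli variables with mean at most the integer $2k'$. Such a sum has a median no larger than its mean rounded up (Jogdeo and Samuels (1968)). So with probability at least $1/2$ there are at most $2k'$ disagreements.

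On that event some sample lies within $k'$ replacements of both coupled samples. Its estimate is at distance at least $d(\gamma,\beta)/2$ from $\beta$ or from $\gamma$. Writing $E_\beta,E_\gamma$ for the two failure events in the theorem, we obtain $P_\beta(E_\beta)+P'(E_\gamma)\ge1/2$.

If $P_\beta(E_\beta)\ge1/4$, we are done. Otherwise $P'(E_\gamma)\ge1/4$. The data-processing inequality gives

$$K\ge P'(E_\gamma)\log\{1/P_\gamma(E_\gamma)\}-\log2,$$

so $P_\gamma(E_\gamma)\ge e^{-4K}/16$. □

For bounded $h$ and $a\ge\max\{6,\ell(k)\}$, take $u$ to be a small multiple of $a$. The probability in Theorem 2 then exceeds $e^{-a}$. Thus Theorem 1 with $m=0$ differs from the two-point lower bound only by the factor two in the loss and a constant factor in $u$. The number of outliers is the same in both.

Call an estimator *uniformly consistent with $k_n$ outliers* if $\sup_{\beta^0}P_{\beta^0}(\mathrm{Err}_{k_n}>\delta)\to0$ for every $\delta>0$. Here $k_n\le n$, and the design may change with $n$. Put

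$$M_n(k,\delta)=\inf\{W_k(\gamma,\beta):d(\gamma,\beta)\ge\delta\}.$$

**Theorem 3.** *Let D1 hold, and let the designs be arbitrary.*

*(a) If D2 holds and $h$ is bounded, such an estimator exists only if $M_n(k_n,\delta)\to\infty$ for every $\delta>0$.*

*(b) If $h$ is of analytic type, one exists if, for some $\eta>0$, $M_n((1+\eta)k_n,\delta)\to\infty$ for every $\delta>0$.*

*(c) Under H, one exists if $M_n(k_n,\delta)/\log n\to\infty$ for every $\delta>0$.*

*Proof:* (a) Suppose $M_n(k_n,\delta)<u$ along a subsequence. Apply Theorem 2 with $G\ge\max\{\bar\tau,2\sup|h|\}$. It shows that $\sup_{\beta^0}P_{\beta^0}(\mathrm{Err}_{k_n}\ge\delta/2)$ stays away from zero.

(b) By a diagonal argument, choose $a_n\to\infty$ with $a_n=o\{M_n((1+\eta)k_n,\delta)\}$ for every $\delta$. By Proposition 1, condition (7) holds for large $n$. Take $m=[\eta k_n]$ and $\zeta_n\to0$. Then $k_n/(m+1)\le1/\eta$, so $u_{k_n}=O(a_n)$. For each $\delta$ and large $n$, this gives $\omega_{k_n+m}(\beta^0,u_{k_n})\le\delta$ for all $\beta^0$. Theorem 1 applies.

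(c) Argue in the same way with $m=0$ and $a_n=C_0v\log(en)$. □

**Example 1.** Let $y_i=\beta i^{-1/2}+\varepsilon_i$ with $\beta\in[0,1]$ and standard normal errors. If $|\gamma-\beta|\ge\delta$, then $\delta i^{-1/2}/3\le t_i\le0.4\,i^{-1/2}$.

By (2), every $w\in[0,1]^n$ satisfies $\|w\|\sqrt{W_k}\ge\sum w_it_i-2k$. Take $w_i=(k+1)i^{-1/2}$ for $i\ge(k+1)^2$ and zero otherwise. With $L=\sum_{i=(k+1)^2}^n1/i$, this gives

$$\sqrt{W_k}\ge\delta\sqrt L/3-2/\sqrt L,$$

which diverges when $k=o(\sqrt n)$. If instead $k\ge c\sqrt n$, the budget $2k$ removes all $t_i$ with $i\le c^2n$, and $W_k$ stays bounded. By Theorem 3, uniform consistency is possible exactly when $k_n=o(\sqrt n)$.

Part (b) uses knowledge of $k_n$ through $m$. Without it, the iterated logarithm in Theorem 1 is necessary, even in the simplest model.

**Theorem 4.** *Let $h(x,\beta)=\beta x$, $B=\mathbb R$, $d(\gamma,\beta)=|\gamma-\beta|$, and let the errors be standard normal. For every nonnegative sequence $u_k'=o(\log\log k)$, there is a design on which no estimator satisfies*

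$$P_\beta\big(\mathrm{Err}_k>\omega_k(\beta,u_k')\big)\le1/4\qquad\text{for all }\beta\text{ and }k.$$

*Proof:* Let $L$ be a large integer and $z^2=\frac12\log L$. For $l=0,\dots,2L+7$, block $l$ of the design consists of $16^l$ copies of $x=8^{-l}$. For $L<j\le2L$, put $\gamma_j=z2^j$ and $k_j=\lceil z4^j\rceil$.

Consider two parameters at distance at least $\gamma_j/4$. Since $T(s)\ge s/3$ on $[0,1]$, their $t_i$ sum to at least $10z4^j$ over block $j+7$. Also $2k_j\le4z4^j$. The Cauchy–Schwarz inequality gives $W_0\ge W_{k_j}\ge16^{-7}z^2$. On the other hand, $u_0'$ and $\max_ju'_{k_j}$ are $o(z^2)$. So for large $L$,

$$\omega_0(0,u_0')\le\gamma_{L+1}/4,\qquad\omega_{k_j}(\gamma_j,u'_{k_j})\le\gamma_j/4 .$$

Suppose an estimator has the stated property, and let $E=\{\hat\beta\ge\frac34\gamma_{L+1}\}$. Then $P_0(E)\le1/4$.

Let $Q_j$ be the normal law whose mean vector $\nu_j$ is zero on the blocks $l<j$ and equals $\gamma_jx_i$ on the others. A coordinatewise maximal coupling of $Q_j$ with $P_{\gamma_j}$ has on average at most

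$$0.4\,\gamma_j\sum_{l<j}2^l\le0.4\,k_j$$

disagreements. By Chebyshev's inequality, it has at most $k_j$ with probability tending to one. Hence $Q_j(E)\ge3/4-o(1)$, uniformly in $j$.

Finally, $\langle\nu_j,\nu_{j'}\rangle\le\frac43z^22^{-|j-j'|}$. The mixture $Q=L^{-1}\sum_jQ_j$ therefore satisfies

$$1+\chi^2(Q,P_0)=L^{-2}\sum_{j,j'}e^{\langle\nu_j,\nu_{j'}\rangle}\le\frac{(2\log L+1)L^{2/3}}{L}+\exp\big\{2^{-\log L}\log L\big\}\to1,$$

where the sum was split at $|j-j'|=\log L$. So $Q(E)-P_0(E)\to0$, a contradiction. □

### 3.5 Breakdown point and maximum bias

In this section the $x_i$ are i.i.d. and independent of the errors, as in Čížek (2001). Their distribution is arbitrary and unknown. Define

$$\Delta(\gamma,\beta)=\mathsf E\,T\big(h(x_1,\gamma)-h(x_1,\beta)\big),\qquad\Omega(\beta,s)=\sup\{d(\gamma,\beta):\Delta(\gamma,\beta)\le s\}.$$

The asymptotic maximum bias of an estimator at contamination level $\alpha$ is

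$$\mathrm{Bias}(\beta,\alpha)=\inf\{c:P_\beta(\mathrm{Err}_{[\alpha n]}>c)\to0\}.$$

Its *uniform breakdown point* is the supremum of those $\alpha$ for which $\sup_\beta\mathrm{Bias}(\beta,\alpha)<\infty$.

**Theorem 5.** *Let D1 and H hold.*

*(a) Every estimator satisfies $\mathrm{Bias}(\beta,\alpha)+\mathrm{Bias}(\gamma,\alpha')\ge d(\gamma,\beta)$ whenever $\Delta(\gamma,\beta)<\alpha+\alpha'$.*

*(b) Take $m=0$, $\zeta_n\to0$, $a_n/\log n\to\infty$ and $a_n/n\to0$. Then the weighted vote estimator satisfies $\mathrm{Bias}(\beta,\alpha)\le\Omega(\beta,s)$ for all $\beta$, $\alpha$ and $s>2\alpha$.*

*(c) If $d$ is unbounded, the largest uniform breakdown point of any estimator is*

$$\frac12\lim_{M\to\infty}\inf\{\Delta(\gamma,\beta):d(\gamma,\beta)\ge M\},$$

*and the estimator in (b) attains it.*

*Proof:* (a) This is the argument of Donoho and Liu (1988). Use the same regressors under $\beta$ and $\gamma$, and couple the responses maximally. The fraction of disagreements tends to $\Delta(\gamma,\beta)$. With probability tending to one, some sample is within $[\alpha n]$ replacements of the first sample and within $[\alpha'n]$ of the second. Apply the triangle inequality to its estimate.

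(b) The function $T(g)$ is a mixture of the indicators of $\{|g|\ge c\}$, and by H these sets form a VC class. So $n^{-1}\sum t_i\to\Delta$ uniformly, almost surely. By (2), $W_k\le u_k$ implies $\sum t_i\le2k+\sqrt{nu_k}$, and here $u_k=o(n)$. Apply Theorem 1 conditionally on the regressors, using $\Lambda\le n$.

(c) Above the stated value there are pairs with $\Delta<2\alpha$ and arbitrarily large distance, so (a) applies. Below it, $\sup_\beta\Omega(\beta,s)$ is finite for some $s>2\alpha$, so (b) applies. □

***Remark 4.*** Where $\Omega(\beta,\cdot)$ is continuous at $2\alpha$, the bound in (b) is twice the two-point lower bound from (a). It cannot be replaced in general by $c\,\Omega$ with $c<1$. Indeed, let $B$ consist of two points with $\Delta>0$. Such a bound forces zero bias at all levels below $\Delta/2$. Part (a) then forces a bias of at least the full distance at all levels above $\Delta/2$.

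At a given $\beta^0$, part (b) keeps the bias finite for all $\alpha$ below

$$\alpha^*(\beta^0)=\frac12\liminf_{d(\gamma,\beta^0)\to\infty}\Delta(\gamma,\beta^0).$$

By (a), an estimator can do better at $\beta^0$ only by having arbitrarily large bias at other parameters. For small discrepancies between regression functions, $\alpha^*$ is linear in the discrepancy. The next result bounds the tolerance of NLTS by a quadratic expression.

**Proposition 2.** *Let D1 and H hold, and let $P(|\varepsilon_1|\le q)=1/4$. Suppose $U\subset B$, $\gamma\in B$ and $x^*$ satisfy $|h(x^*,\beta)-h(x^*,\gamma)|\ge\delta>0$ for all $\beta\in U$. Suppose also that*

$$\frac{\mathsf E\{h(x_1,\gamma)-h(x_1,\beta^0)\}^2}{\min(\delta^2,q^2)}<\alpha<\frac14 .$$

*Replace the first $[\alpha n]$ observations by $(x^*,h(x^*,\gamma))$. Then, almost surely for large $n$, no point of $U$ minimizes the NLTS objective.*

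*Proof:* See Appendix A.1. □

**Example 2.** Let $h(x,\beta)=e^{-\beta x}$ for $x,\beta\ge0$, with Euclidean loss, clean regressors in $[1,2]$ and standard normal errors. By concavity of $T$,

$$\alpha^*(\beta^0)=\tfrac12\mathsf E\,T(e^{-\beta^0x_1})\ge0.19\,\mathsf E\,e^{-\beta^0x_1}.$$

Apply Proposition 2 with $U=[0,M]$, $x^*=1/(2M)$, a large $\gamma$ and $\delta=0.4$. Since $q^2>0.1$ and $M$ is arbitrary, NLTS breaks down at the level $10\,\mathsf E\,e^{-2\beta^0x_1}$ whenever this is below $1/4$. That level is at most $53e^{-\beta^0}\alpha^*(\beta^0)$, for every trimming fraction $\lambda\in[1/2,1)$.

### 3.6 Efficiency

The protection above leaves a good pilot estimator unchanged on clean data.

**Theorem 6.** *Let D1, H and (7) hold, and let the sample be clean.*

*(a) On $\mathcal E$, we have $\hat\beta^{(WV)}=\tilde\beta$ whenever $W_0(\tilde\beta,\beta^0)\le36a$.*

*(b) Let the errors be normal with unknown variance, and let the pilot be a nonlinear least squares estimator, assumed to exist. Then $\hat\beta^{(WV)}=\tilde\beta$ with probability at least $1-2e^{-a}$.*

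*Proof:* (a) Fix $\beta$ with $W_0(\beta,\beta^0)\le36a$, and put $e_i=h(x_i,\beta)-h(x_i,\beta^0)$. The vote of observation $i$ for $\gamma$ against $\beta$ is at most $\operatorname{sgn}(g_i)\operatorname{sgn}r_i(\beta)$. Its mean is therefore at most $P(|\varepsilon_i|\le|e_i|)=T(2e_i)\le2T(e_i)$. Hence

$$\mathsf E\,V_\tau(\gamma,\beta)\le2\sqrt{N_\tau W_0(\beta,\beta^0)}\le12\sqrt{N_\tau a}\le\tfrac12b(N_\tau).$$

On $\mathcal E$, no $\gamma$ beats any such $\beta$.

(b) Let $\sigma^2$ be the error variance. Let $Y$ be the supremum of $|\langle\varepsilon,e\rangle|/(\sigma\|e\|)$ over the nonzero vectors $e=(e_i)$, $\beta\in B$. The least squares fit satisfies $\|e\|^2\le2\langle\varepsilon,e\rangle$, so $\|e\|\le2\sigma Y$. Since $T(s)\le|s|/(\sigma\sqrt{2\pi})$, we get $W_0(\tilde\beta,\beta^0)\le2Y^2/\pi$.

The unit vectors $e/\|e\|$ belong to the class $\mathcal C_1$ in the proof of Lemma 2 (take $\tau=\|e\|$). Its entropy bound gives $\mathsf EY\le C\sqrt{v\log(e\Lambda)}\le\sqrt a$ for large $C_0$. By Gaussian concentration, $Y\le(1+\sqrt2)\sqrt a$ with probability at least $1-e^{-a}$. Now apply (a). □

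More generally, let $a_n\to\infty$, and suppose the pilot satisfies $\sum_i\{h(x_i,\tilde\beta)-h(x_i,\beta^0)\}^2=\mathcal O_p(1)$. Since $T(s)\le f(0)|s|$, the two estimators then agree with probability tending to one. They have the same limit distribution whenever the pilot has one.

## 4 Conclusion

For symmetric unimodal errors, the robustness available in nonlinear regression is described by the quantity $W_k$. It gives the critical number of outliers, up to a factor $1+\eta$, for bounded analytic models with regular errors and any design. With random regressors it leads to the exact uniform breakdown point. The weighted vote estimator attains these limits and agrees with least squares on clean normal data with high probability, whereas NLTS can fall far short.

Several limitations remain. I give no efficient algorithm, and the constants are too large for practical use. The bound on $\Lambda$ for analytic models comes from compactness and is not explicit. Lagged dependent variables are not covered.

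## A Proofs of lemmas and other auxiliary propositions

### A.1 Proofs of lemmas and propositions

**Proof of Lemma 1.** Put $s=N/A$. We have $(1+s)\ell'(s)\le1$ and $a+\ell(s)\le2a(1+s)$. Hence

$$0\le b'(N)\le24\sqrt{\frac{a+\ell(s)}{A(1+s)}}\le24\sqrt{\frac{2a}{A}}<\frac12 .$$

Suppose an observation of weight $w$ is replaced by one of weight $w'$. Then $V_\tau$ changes by at most $w+w'$, and $N_\tau$ by at most $2|w-w'|$. The total change is at most $w+w'+|w-w'|=2\max(w,w')\le2$. □

**Proof of Lemma 2.** Besides symmetrization and Dudley's entropy integral, we use two standard facts.

- A class with pseudo-dimension at most $v$ and envelope $F$ can be covered by $(C/\rho)^{2v}$ balls of radius $\rho\|F\|$ in $L_2$ of any finite measure, for $0<\rho<1$ (van der Vaart and Wellner (1996), Theorem 2.6.7).
- Let $X$ be a supremum of sums of functions of independent variables, one variable per summand. Suppose that, in each sum, the squared lengths of the ranges of the summands add up to at most $D$. Then $P(X\ge\mathsf EX+x)\le e^{-x^2/(4D)}$ (Wainwright (2019), Theorem 3.26).

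Let $\chi$ denote clipping to $[-1,1]$. The $i$th term of $V_\tau(\gamma,\beta)$ is $c_i\sigma_i$, where

$$c_i=\chi(g_i/\tau),\qquad\sigma_i=\operatorname{sgn}\Big(y_i-\frac{h(x_i,\beta)+h(x_i,\gamma)}2\Big).$$

Fix $u>0$, and let $\mathcal C_u$ be the set of vectors $c$ with $N_\tau\le u$. Its envelope $F_i=\sup|c_i|$ satisfies $\|F\|^2\le\Lambda u$.

Coordinatewise nondecreasing maps do not increase pseudo-dimension. So for fixed responses, both $\mathcal C_u$ and the set of sign vectors have pseudo-dimension at most $v$. Cover the first in the counting measure and the second in the measure with masses $F_i^2$. With coordinatewise products,

$$\|c\sigma-c'\sigma'\|\le\|c-c'\|+\|F(\sigma-\sigma')\| .$$

Thus $\mathcal C_u$ and the set of products both have entropy at most $Cv\log(C\sqrt{\Lambda u}/s)$ at radius $s\le\sqrt u$. Both sets contain zero and lie in the ball of radius $\sqrt u$.

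Let $X_u=\sup_{N_\tau\le u}|V_\tau-\mathsf EV_\tau|$. Symmetrization and the entropy integral give

$$\mathsf EX_u\le C\sqrt{uv\log(e\Lambda)}\le\sqrt{ua}$$

when $C_0$ is large. Apply the second fact with $u=2^jA$ and $D=4u$, for $j=1,2,\dots$. Outside an event of probability at most $\sum_je^{-a-1}j^{-2}\le e^{-a}$,

$$X_{2^jA}\le\sqrt{2^jA}\,\Big(\sqrt a+4\sqrt{a+1+2\log j}\Big)\qquad\text{for all }j.$$

Given $N=N_\tau$, take the smallest $j\ge1$ with $N\le2^jA$. Then $2^jA\le2(N+A)$ and $j\le2\log(16+N/A)$. It follows that $a+1+2\log j\le3\{a+\ell(N/A)\}$. Since $\sqrt2(1+4\sqrt3)<12$, the last display is at most $b(N)/2$. □

**Proof of Lemma 3.** Put $k'=k+m$ and $W=W_{k'}(\gamma,\beta^0)>0$. Let $\theta$ be as in (6) for $k'$. Choose $\tau_1\in(0,\bar\tau]$ with $T(\tau_1)=\min(\theta,1/2)$, and write $R_\tau=T(\tau)\sqrt{N_\tau}$.

*Step 1: two inequalities.* For $\tau\le\bar\tau$,

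$$T(\tau)w_i\le\min\{t_i,T(\tau)\}\le\kappa\,T(\tau)w_i.\tag{8}$$

This is clear if $|g_i|\ge\tau$. Otherwise the left inequality is concavity. The right one follows from $t_i\le f(0)\tau w_i$ and $T(\tau)\ge\tau/(2\bar\tau)$.

Since $t_i>T(\tau)$ implies $w_i=1$, the left inequality in (8) gives

$$\mu_\tau=\sum_i(t_i-T(\tau))_++\sum_iw_i\min\{t_i,T(\tau)\}\ge\sum_i(t_i-T(\tau))_++R_\tau\sqrt{N_\tau}.\tag{9}$$

For $\tau\in[\tau_1,\bar\tau]$ we have $\min\{t_i,T(\tau)\}\ge\frac12\min(t_i,\theta)$. So the right inequality in (8) gives

$$R_\tau^2\ge\frac W{4\kappa^2}>\frac{C_1}4\Big\{a+\ell\Big(\frac k{m+1}\Big)\Big\}.\tag{10}$$

Also $N_\tau\ge4R_\tau^2$ on this interval, with equality at $\bar\tau$.

*Step 2: choice of $\tau$.* If $N_{\tau_1}\le k'^2$, take $\tau=\tau_1$. The first term on the right of (9) is then at least $2k'$.

Otherwise take the largest $\tau\in[\tau_1,\bar\tau]$ with $N_\tau\ge k'^2$. Then $2k'\le2\sqrt{N_\tau}$, and by continuity either $N_\tau=k'^2$ or $\tau=\bar\tau$.

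Write $R=R_\tau$ and $N=N_\tau$. For large $C_1$ we have $R\ge4$, so in both cases

$$\mu_\tau\ge2k+2m+\tfrac12R\sqrt N,\qquad4R^2\le N\le\max\{k'^2,4R^2\}.\tag{11}$$

*Step 3: comparison with the threshold.* Suppose first that $N\le A$. Then $b(N)\le48\sqrt{Aa}\le3500a+m/2$, while $\frac12R\sqrt N\ge R^2$. The claim follows from (10) and (11) for large $C_1$.

Suppose next that $N>A$. Then $\frac32b(N)\le51\sqrt{N\{a+\ell(N/A)\}}$, so it suffices to show

$$R^2>102^2\{a+\ell(N/A)\}.\tag{12}$$

If $N=4R^2$, then $\ell(N/A)\le\ell(R^2)$. Since $\ell(s)/s\to0$, inequality (10) implies (12) for large $C_1$.

If $N\le k'^2$, use $A\ge(m+1)^2/(2\cdot10^4a)$ to get

$$N/A\le2\cdot10^4a\Big(1+\frac k{m+1}\Big)^2 .$$

Then $\ell(N/A)\le C\{a+\ell(k/(m+1))\}$, and again (10) implies (12) for large $C_1$. □

**Proof of Proposition 2.** Let $c$ be the $[\lambda n]$th smallest absolute residual at $\gamma$ in the contaminated sample. By D1, the limiting fraction of these residuals in $[0,q]$ is at most $\alpha+1/4<\lambda$. Since also $\lambda<1$, there is a constant $\bar c$ such that $q\le c\le\bar c$ for large $n$, almost surely.

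Put $\rho_c(s)=\min(s^2,c^2)$. Apply (3) at $\beta\in U$, and with equality at $\gamma$:

$$S(\beta)-S(\gamma)\ge[\alpha n]\min(\delta^2,q^2)+\sum_{i>[\alpha n]}\{\rho_c(r_i(\beta))-\rho_c(r_i(\gamma))\}.$$

We have $\rho_c(r)=\int_0^c2s\,I(|r|>s)\,ds$, and the sets $\{|y-h(x,\beta)|>s\}$ form a VC class. The law of large numbers therefore holds for the last sum uniformly in $\beta$ and $c\le\bar c$.

For fixed $c$ and $g$,

$$0\le\mathsf E\rho_c(\varepsilon_1-g)-\mathsf E\rho_c(\varepsilon_1)\le g^2 .$$

The left inequality follows from D1 and the integral formula. The right one follows from symmetry and the concavity of $\rho_c(s)-s^2$. Consequently, almost surely,

$$\liminf_n\ \inf_{\beta\in U}\frac{S(\beta)-S(\gamma)}n\ge\alpha\min(\delta^2,q^2)-\mathsf E\{h(x_1,\gamma)-h(x_1,\beta^0)\}^2>0.\qquad\square$$

### A.2 Fundamental results for analytic regression functions

Call an $r\times r$ matrix *almost diagonal* if its diagonal entries have modulus at least 1 and its other entries have modulus at most $1/r$.

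The next proof combines the normalization of analytic families used by Denef and van den Dries (1988) with the classical division of Weierstrass and Hironaka. Its notation is local.

**Lemma 4.** *Let $G(\xi,z)$ be real analytic near a product $K$ of two compact sets. There is an integer $r$ such that no $r\times r$ matrix with entries $c_ic_j'G(\xi_i,z_j)$ is almost diagonal, where $c_i,c_j'\in\mathbb R$ and $(\xi_i,z_i)\in K$.*

*Proof:* Suppose such matrices exist for every $r$. Pass to principal submatrices and a subsequence, using compactness and the pigeonhole principle. We obtain index sets $I_\nu$ with $|I_\nu|\to\infty$ on which all points $(\xi_i,z_i)$ converge uniformly to one point. Take this point as the origin. The functions $f_i(z)=c_iG(\xi_i,z)$ satisfy

$$f_i(z_i)\ne0,\qquad\max_{j\ne i}\frac{|f_j(z_i)|}{|f_i(z_i)|}\to0\quad\text{uniformly in }i.\tag{13}$$

The dependence on $\nu$ is suppressed, and all statements are meant for large $\nu$. A *refinement* passes to a subsequence and to subsets of the $I_\nu$ whose sizes still tend to infinity.

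Call an array of functions *tame* if it has the form $F(u_i,z)$. Here $F$ is one convergent power series in finitely many variables, and $u_i\to0$ uniformly in $i$. Its *limit* is $F(0,z)$. A sequence that depends only on $\nu$ is regarded as an array constant in $i$.

Tame arrays are closed under sums and products. They are uniformly bounded on a fixed neighborhood of $z=0$, and their Taylor coefficients converge to those of the limit. A bounded array of numbers converges uniformly after refinement, and is then tame.

*Normalization.* Let $F(u_i,z)$ be tame, and let $c_i$ be arbitrary numbers. Write $F=\sum_\alpha F_\alpha(u)z^\alpha$. Rings of convergent power series are Noetherian. So for some $D$, the $F_\alpha$ with $|\alpha|\le D$ generate the ideal $\mathcal I$ of all the coefficients. By Krull's intersection theorem, the tail $\sum_{|\alpha|>D}F_\alpha z^\alpha$ belongs to $\mathcal I\cdot(z)^{D+1}$. Therefore

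$$F=\sum_{|\alpha|\le D}F_\alpha(u)E_\alpha(u,z),\qquad E_\alpha-z^\alpha\in(z)^{D+1},$$

with convergent series $E_\alpha$.

Let $\delta=\max_{i,\,|\alpha|\le D}|c_iF_\alpha(u_i)|$. If $\delta=0$ along a subsequence, the array $c_iF(u_i,\cdot)$ vanishes there. Otherwise choose an index attaining the maximum, call it the *pivot*, and remove it from $I_\nu$. After refinement, $c_iF(u_i,\cdot)/\delta$ is tame. The corresponding function at the pivot is tame and has a nonzero limit. If all $c_i=1$, then $\delta$ is bounded.

*Division.* Order the monomials in $z$ by a weighted degree with positive, rationally independent weights $\lambda_l$. Let $e_1,\dots,e_s$ be tame with nonzero limits, and let $z^{\alpha_j}$ be the lowest monomial in the limit of $e_j$. We claim that every tame array can be written as

$$\sum_jq_je_j+R,$$

where $q_j$ and $R$ are tame and no monomial of $R$ is divisible by any $z^{\alpha_j}$.

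To see this, use common variables $u$ for all the series. Scale the series $\tilde e_j$ representing $e_j$ so that $z^{\alpha_j}$ has coefficient one at $u=0$. Measure a series by the sum of the moduli of its terms at $z_l=\varrho^{\lambda_l}$ and $u_l=\varrho_0$. Taking first $\varrho$ and then $\varrho_0$ small makes all the norms finite and gives

$$\|\tilde e_j-z^{\alpha_j}\|\le\tfrac12\|z^{\alpha_j}\| .$$

By sorting monomials, any series of finite norm splits as $F=\sum_jQ_jz^{\alpha_j}+R_0$, with $R_0$ of the required form. The norms of the pieces add up to $\|F\|$. Hence

$$F=\sum_jQ_j\tilde e_j+R_0+F_1,\qquad\|F_1\|\le\tfrac12\|F\|.$$

Iterating and summing proves the claim.

*Elimination.* Given pivots $p_1,\dots,p_s$, let $\mathcal M_s$ be the set of arrays bounded in modulus by a constant multiple of $\sum_{j\le s}|f_{p_j}|$ on a fixed neighborhood of zero. This set is closed under sums and under multiplication by tame arrays or bounded numbers.

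We construct pivots $p_j$, positive numbers $\delta_j$ with $\delta_{j+1}=O(\delta_j)$, tame sequences $e_j$ with nonzero limits, and tame arrays $R^{(s)}$, such that

$$f_i-\delta_sR_i^{(s)}\in\mathcal M_s,\qquad\delta_je_j\in\mathcal M_s\quad(j\le s).\tag{14}$$

For $s=1$, normalize the array $f_i$. Given (14), divide $R^{(s)}$ by $e_1,\dots,e_s$, with remainder $R$. Since $\delta_s/\delta_j$ is bounded, $f_i-\delta_sR_i\in\mathcal M_s$.

The remainder cannot vanish along a subsequence. If it did, then $f_i\in\mathcal M_s$, and evaluation at $z_i$ would contradict (13).

We can therefore normalize $R$, obtaining a bounded $\delta>0$ and a pivot $p_{s+1}$. Put

$$\delta_{s+1}=\delta_s\delta,\qquad R^{(s+1)}=R/\delta,\qquad e_{s+1}=R_{p_{s+1}}/\delta .$$

Then (14) holds for $s+1$. No monomial in the limit of $e_{s+1}$ is divisible by any of $z^{\alpha_1},\dots,z^{\alpha_s}$.

The construction thus produces an infinite sequence of monomials, none divisible by an earlier one. This contradicts Dickson's lemma. □

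**Proof of Proposition 1.** First we find $r$ such that no $r\times r$ matrix with entries

$$c_ic_j'\{h(x_i,\gamma_j)-h(x_i,\beta_j)\}\tag{15}$$

is almost diagonal.

In a linear model these matrices have rank at most $p$. An almost diagonal matrix is strictly diagonally dominant and hence invertible. So $r=p+1$ works.

If $h$ is of analytic type, divide the vector $(\varphi_l(x))_l$ by one plus its norm. Do the same with $(\psi_l(\beta),\psi_l(\gamma))_l$. Append the normalized coordinates to $\xi(x)$ and to $(z(\beta),z(\gamma))$, respectively. The two normalizing factors can be absorbed into $c_i$ and $c_j'$, so Lemma 4 supplies $r$.

It remains to show that $\Lambda\le4r^4$. Fix $u>0$, put $F_i=\sup\{w_i:N_\tau\le u\}$, and suppose that $\Sigma=\sum F_i^2>4r^4u$. For each $i$ with $F_i>0$, choose a triple $\vartheta_i=(\beta_i,\gamma_i,\tau_i)$ with $N_{\tau_i}\le u$ and $w_i(\vartheta_i)\ge F_i/2$.

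Draw indices $i_1,\dots,i_r$ independently, with probabilities $F_i^2/\Sigma$. For $l\ne j$, conditioning on $i_j$ gives

$$\mathsf E\,\frac{w_{i_l}(\vartheta_{i_j})^2}{F_{i_l}^2}\le\frac u\Sigma .$$

For some draw, the sum of these ratios over all $l\ne j$ is therefore less than $1/(4r^2)$. For that draw, $w_{i_l}(\vartheta_{i_j})<F_{i_l}/(2r)<1$ whenever $l\ne j$, so these weights are not clipped. The matrix with entries

$$\frac{2}{F_{i_l}\,\tau_{i_j}}\big\{h(x_{i_l},\gamma_{i_j})-h(x_{i_l},\beta_{i_j})\big\}$$

is then almost diagonal and has the form (15). This is a contradiction. □
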